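# Coherent Shuffle: optimal quadratic acceleration of energy measurement in distributed VQE for random Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed versions of the variational quantum eigensolver (VQE), such as Shuffle-QUDIO, divide the terms of a Hamiltonian among $K$ quantum processors and aim at a $K$-fold speedup. We study how far the energy measurement can be accelerated when, in each round, every processor receives one copy of the trial state and executes at most $G$ operations. We propose Coherent Shuffle, in which each processor stores one share of the terms and draws from all shares in superposition over quantum links. Consider $n$-qubit Hamiltonians with $M$ random Pauli terms of logarithmic weight, whose coefficients have random signs, equal magnitudes and absolute sum $\lambda$. Let $n\cdot\mathrm{polylog}\le G\le M/(nK)$ and let $\epsilon$ be small enough. We prove that, with high probability and up to logarithms, the optimal number of rounds for estimating the energy of an arbitrary state within $\epsilon$ is $\lambda^2/(KG\epsilon^2)$ with classical links and $\lambda^2/(K^2G\epsilon^2)$ with quantum links. The lower bounds cover every measurement strategy, even with unlimited classical communication and feed-forward. The same two laws hold for random two-body fermionic Hamiltonians if $G\ge n^2$ and the circuits are fixed before each round. All gates and links are assumed noiseless.

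## I. Introduction

The variational quantum eigensolver (VQE) [1] searches for a ground state by repeatedly preparing a trial state and measuring its energy. Suppose that the Hamiltonian has $M$ Pauli terms whose coefficients have absolute sum $\lambda$. Sampling one term per shot then takes $O(\lambda^2/\epsilon^2)$ shots for one energy at accuracy $\epsilon$. Resource estimates identify the measurement cost as a main obstacle to useful applications [2].

Operator grouping [3], shot allocation [4] and classical shadows [5] all try to extract more from each shot. Known limits on such schemes concern prescribed families of measurements [6, 7], or the harder task of learning every term separately [8]. They do not say how much can be gained by an arbitrary circuit of a given size, designed with full knowledge of the Hamiltonian.

A complementary approach uses several processors. QUDIO [9] assigns a fixed share of the terms to each of $K$ processors. Shuffle-QUDIO, due to Qian, Du and Tao [10], redraws the shares at random in every step. Here and in later work [11], the speedup is compared with a linear reference line. Ref. [10] also asks for better ways to allocate the terms and to aggregate the results. This raises two questions. Can a cleverer allocation or measurement beat random allocation? Is a linear speedup really the limit?

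We answer both questions for the energy measurement of random Hamiltonians. Let each processor execute at most $G$ operations per copy of the trial state, and let the processors form clusters of size $\kappa$ joined by quantum links. In the range of parameters given in Corollary 1, the optimal number of rounds is

$$
N=\widetilde\Theta\!\left(\frac{\lambda^2}{K\,\kappa\,G\,\epsilon^2}\right).\tag{1}
$$

With classical links ($\kappa=1$), random allocation followed by a joint measurement of each share is therefore optimal, and the speedup is $K$. With quantum links ($\kappa=K$), the speedup is $K^2$. The baseline in both cases is the best possible protocol for one processor of the same size. Eq. (1) holds for random Pauli Hamiltonians of logarithmic weight even when classical communication during a round is free, so entanglement is necessary for the second factor of $K$. It holds for random two-body fermionic Hamiltonians when $G\ge n^2$ and the circuits are fixed before each round.

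The upper bound is attained by Coherent Shuffle, which applies to every Pauli Hamiltonian. It builds on known ideas. Randomized Hamiltonian simulation [12, 13] gives the scaling $\lambda^2/G$ on one processor. Phase estimation can be spread over several copies with a GHZ state [14], and many table lookups can share one sorting network [15]. The closest algorithmic work is by Huggins, Khattar and Wiebe [16], who combine parallel phase estimation with shared data loading to save gates on copies of an eigenstate. Here the state is arbitrary, all processors together are too small to hold the Hamiltonian, and the cost is matched by a lower bound. Parallel amplitude estimation [17] also gains from GHZ states, but it runs the state preparation backwards, which our model does not allow.

Our lower bounds use the commutation index [18, 19] and a union bound over circuits. Refs. [19, 20] used such counting to show that low-energy *states* of random Hamiltonians are complex. We bound the information in a whole *measurement* instead, and we handle feed-forward with a martingale argument. To our knowledge, Eq. (1) is the first tight trade-off between gates and shots for this task that holds against arbitrary circuits, already for $K=1$.

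Section II sets up the model. Section III presents Coherent Shuffle. Section IV gives the lower bounds and the acceleration ratio. Section V discusses the limitations. All proofs are in the appendices.

## II. Preliminary

### A. Energy measurement in VQE

Let $n\ge2$ and

$$
H=\sum_{i=1}^M\alpha_iH_i,\qquad \lambda=\sum_{i=1}^M|\alpha_i|,\tag{2}
$$

where the $H_i$ are distinct non-identity Pauli strings on $n$ qubits, each acting on at most $r$ qubits, and $\alpha_i\neq0$. Write $\mathrm{Var}_\rho(H)=\mathrm{Tr}(\rho H^2)-\mathrm{Tr}(\rho H)^2$. The unnormalized commutation index of the terms is

$$
\beta=\max_\rho\sum_{i=1}^M\mathrm{Tr}(\rho H_i)^2 .
$$

It is at least the size of any commuting group of terms.

### B. Energy measurement in the distributed VQE

A classical server knows $H$ and has unlimited computing power. It controls $K$ processors, which are divided into $K/\kappa$ clusters of size $\kappa$.

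In a *round*, each processor receives one fresh copy of an unknown state $\rho$, together with ancillas in $|0\rangle$. An *operation* is an arbitrary two-qubit gate or a measurement of one qubit in the computational basis. A gate may join two processors only if they are in the same cluster. Each processor takes part in at most $G\ge n$ operations per round. No quantum state is kept between rounds.

The server may use randomness and all outcomes of earlier rounds. We distinguish two kinds of protocols.

- A *static* protocol fixes the operations of a round before that round starts. This includes feed-forward whose logic is carried out by the counted gates.
- A protocol *with feed-forward* chooses every operation after seeing all earlier outcomes on all processors. Its classical communication and computation are free.

A protocol succeeds if, for every $\rho$, it outputs $\mathrm{Tr}(\rho H)$ within $\epsilon$ with probability at least $2/3$. Its cost is the number of rounds $N$. The measurement stage of Shuffle-QUDIO, with any grouping or shadow scheme that fits in $G$ operations, is a static protocol with $\kappa=1$.

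Throughout, $L=\ln(2KGM\lambda/\epsilon)$, and $\widetilde\Theta$ hides powers of $L$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## III. Coherent Shuffle for VQE

A processor that handles $W$ sampled terms suffers a sampling variance of order $\lambda^2/W$ per copy. If every processor of a cluster could use all $\kappa W$ terms stored in the cluster, this would fall to $\lambda^2/(\kappa W)$. Applying those terms one by one would cost $\kappa$ times more gates. Coherent Shuffle avoids this cost by letting each processor use only about $W$ terms, chosen in superposition.

### A. Algorithm descriptions

Each cluster performs three steps in every round.

1. **Initialization.** Let $m=\kappa W$. The server rounds each number $m|\alpha_i|/\lambda$ at random to a neighboring integer $\nu_i$, using the dependent rounding of Appendix A, so that $\sum_i\nu_i=m$. It forms a *pool* $Q_1,\dots,Q_m$ containing $\nu_i$ copies of $\mathrm{sgn}(\alpha_i)H_i$, and gives $W$ entries to each processor. Put
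$$
A=\frac1m\sum_{j=1}^mQ_j,\qquad \bar A=\frac1\kappa\sum_{k=1}^\kappa A^{(k)},
$$
where $A^{(k)}$ acts on the $k$-th copy of $\rho$.
2. **Local updates.** Each processor prepares about $W$ pool indices in uniform superposition. One joint lookup delivers the corresponding entries. The processor applies them to its own copy as small rotations, and the lookup is undone. Amplitude amplification turns this into $e^{itA}$ for $|t|\le\sqrt W/2$.
3. **Global synchronization.** The processors control these evolutions by shared GHZ states, and so perform phase estimation of $\bar A$. The server multiplies the result by $\lambda$ to obtain the output $X$.

For $m=M$ and equal magnitudes, step 1 uses every term exactly once, like the partition in Ref. [10]. The first lemma describes the quantity measured in step 3.

**Lemma 1.** *Let $Y$ be the outcome of an ideal measurement of $\bar A$ on $\rho^{\otimes\kappa}$, for a random pool. Then $\mathbb E[\lambda Y]=\mathrm{Tr}(\rho H)$ and*

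$$
\mathrm{Var}(\lambda Y)\le\frac{\mathrm{Var}_\rho(H)}{\kappa}+\frac{2\lambda^2}{\kappa^2W}\Big(1+\min\Big\{\kappa,\frac\beta W\Big\}\Big).
$$

The second lemma shows that the cost of step 2 grows only logarithmically with the cluster size.

**Lemma 2.** *Let $W\ge n$, $|t|\le\sqrt W/2$ and $\xi\in(0,1/2)$. A cluster can apply $e^{itA}$ to all its copies, each controlled by a local qubit, with total error $\xi$. This takes six joint lookups and $rW\log^{O(1)}(\kappa W/\xi)$ gates per processor.*

The proofs are in Appendices B and C.

### B. Variance analysis

**Theorem 1.** *Let $H$ be any Hamiltonian of the form (2). Let $W\ge\max\{n,400\}$, $\zeta\in(0,1/2)$ and $\ell=\ln(\kappa W/\zeta)$. One round of Coherent Shuffle is static and uses $rW\ell^{O(1)}$ operations per processor. The processors interact only in $O(\ell^2)$ lookups and GHZ distributions. For every $\rho$, the output satisfies $|\mathbb EX-\mathrm{Tr}(\rho H)|\le\zeta\lambda$ and*

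$$
\mathrm{Var}(X)\le\frac{\mathrm{Var}_\rho(H)}{\kappa}+\frac{C\lambda^2}{\kappa^2W}\Big(1+\min\Big\{\kappa,\frac\beta W\Big\}\Big).\tag{3}
$$

The proof is in Appendix D. The first term of Eq. (3) is the variance of an ideal measurement of $H$, and it vanishes on eigenstates. For $W\ge\beta$, the second term falls as $\kappa^{-2}$. By the parameter-shift rule, the same bound applies to gradient components.

## IV. Acceleration ratio

### A. Limits of acceleration

The lower bounds concern the precision range

$$
\epsilon\le\frac{\lambda}{12\sqrt{nM}}\qquad\text{and, if }\kappa>1,\qquad\epsilon\le\frac{\lambda\sqrt G}{3M}.\tag{4}
$$

The first bound allows arbitrary strings and magnitudes.

**Theorem 2.** *Fix the strings $H_i$, the magnitudes $|\alpha_i|$, and $K,\kappa,G,\epsilon$ satisfying (4). Draw the signs of the $\alpha_i$ independently and uniformly. With probability $1-O(2^{-n})$, every successful static protocol has*

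$$
N\ge c\left[\frac{\|H\|^2}{K\epsilon^2}+\frac{\lambda^2}{K\kappa(\beta+GL)\epsilon^2}\right].\tag{5}
$$

Informally, a cluster can exploit at most $\kappa(\beta+GL)$ terms per copy. Free feed-forward can lower the measurement cost of structured Hamiltonians [21], and Theorem 2 does not cover it. The next theorem does cover it, for random strings.

The *random Pauli ensemble* consists of $M\ge3$ independent uniformly random Pauli strings of weight exactly $r$, where $24\ln M\le r\le n$.

**Theorem 3.** *In the setting of Theorem 2, draw the strings from the random Pauli ensemble. With probability $1-O(2^{-n}+1/M)$, every successful protocol, including those with feed-forward, has*

$$
N\ge c\left[\frac{\|H\|^2}{K\epsilon^2}+\frac{\lambda^2}{K\kappa GL^2\epsilon^2}\right].\tag{6}
$$

Both theorems are proved in Appendices E–G.

### B. Linear and quadratic speedup

To compare these bounds with Theorem 1, we need to control $\beta$.

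**Lemma 3.** *In the random Pauli ensemble, $\beta=O(n\log M)$ with probability $1-O(1/M)$.*

**Corollary 1.** *Let all coefficients have magnitude $a$ and independent uniform signs. Suppose that*

$$
G\ge nL^C,\qquad KG\le M/n,\qquad\epsilon\le a\sqrt G/12,
$$

*where $C$ is a sufficiently large constant. Consider either of the following settings.*

1. *The strings come from the random Pauli ensemble with $r=\lceil24\ln M\rceil\le n$. Protocols may be static or use feed-forward.*
2. *The strings are all $M=\binom{2n}4$ quartic Majorana monomials on $n$ modes in the Bravyi–Kitaev encoding, and $G\ge n^2$. Protocols are static.*

*Then for each divisor $\kappa$ of $K$, with probability $1-O(2^{-n}+1/M)$, the optimal number of rounds is given by Eq. (1), and Coherent Shuffle attains it up to logarithms.*

The proofs are in Appendix H. Relative to the best single processor, the acceleration ratio is $K\kappa$ up to logarithms.

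For example, take setting 2 with $G=n^2$ and $K=\Theta(n)$. One processor needs $\widetilde\Theta(a^2n^6/\epsilon^2)$ rounds. The $K$ processors need $\widetilde\Theta(a^2n^5/\epsilon^2)$ rounds without quantum links and $\widetilde\Theta(a^2n^4/\epsilon^2)$ with them. In setting 1, the quadratic law holds up to $K=M/(nG)$, which can be any polynomial in $n$.

### C. Noisy ansatz states and training

The hard states in our proofs are close to maximally mixed. The obstruction also appears near ansatz states and in optimization.

**Corollary 2.** *In the settings of Theorems 2 and 3, with the same probabilities, the second terms of (5) and (6) remain lower bounds for the following tasks.*

1. *Estimating the energy under the promise $\rho=(1-p)\sigma+p\omega$. Here $\omega$ is unknown, and $\sigma$ is a known state prepared by at most $G$ gates, which may depend on $H$. In this case $\epsilon/p$ must satisfy (4), and the bound is multiplied by $p^2$.*
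2. *Finding, with probability $2/3$, an angle whose energy is within $\epsilon$ of the minimum for a black-box noisy ansatz with one rotation gate.*

The promise in part 1 includes the global depolarizing noise studied in Ref. [10].

## V. Discussion

For the random Hamiltonians of Corollary 1, the acceleration of the energy measurement is determined up to logarithms. Without quantum links, no allocation, grouping or aggregation rule in the stated models improves on measuring random shares jointly. With quantum links, the processors pool their Hamiltonian terms as well as their shots, and each kind of pooling contributes a factor of $K$.

Several restrictions remain. The lower bounds need random signs and the precision range (4). They do not apply to a specific molecule, whose integrals may have a short description. They are worst-case bounds over mixed states, and they assume that the ansatz is never run backwards. For $G$ much smaller than $\beta$, Theorems 1 and 2 do not match.

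Coherent Shuffle is also an asymptotic construction, and we have not simulated it. It assumes noiseless gates, up to $O(G)$ ancillas per processor, and all-to-all connectivity within a cluster. A constant fraction of its gates may cross the links. The main open question is how much entanglement the quadratic speedup requires.

---

Appendix A collects notations and cited results. Appendices B–D analyze the algorithm. Appendix E reduces both lower bounds to an estimate for one cluster, which Appendices F and G prove. Appendix H proves Lemma 3 and the corollaries.

## Appendix A: Notations and cited results

We write $\mathrm{tr}$ for the trace divided by the dimension, and $\langle X\rangle=\mathrm{Tr}(\rho X)$. We use the following results.

- **Dependent rounding** [22]. If $f\in[0,1]^M$ has an integer sum, there is a random vector in $\{0,1\}^M$ with mean $f$, the same sum, and nonpositive pairwise covariances. Step 1 applies this to the fractional parts of $m|\alpha_i|/\lambda$.
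- **Oblivious amplitude amplification** [23]. Let $B$ and $U$ be unitary, with $\|2\langle0|B|0\rangle-U\|\le\xi$. Let $R=I-2|0\rangle\langle0|$ act on the ancillas. Then $-BRB^\dagger RB$ maps $|0\rangle|\psi\rangle$ to within $O(\sqrt\xi)$ of $|0\rangle U|\psi\rangle$.
- **Phase estimation** [24]. With $b$ control qubits, an eigenphase is returned within $2\pi/2^b$ with probability at least $8/\pi^2$.
- **Matrix concentration** [25]. For independent uniform signs $g_i$, $\Pr[\|\sum_ig_iH_i\|\ge t]\le2^{n+1}e^{-t^2/(2M)}$.
- **Sorting** [26]. There are sorting networks on $s$ records with $O(\log^2s)$ layers. They become reversible if each comparator stores its outcome.
- **Quartic Majorana monomials** on $n$ modes have $\beta=O(n^2)$ [18; 19, Theorem II.1]. Their Bravyi–Kitaev weight is $O(\log n)$ [27].

## Appendix B: Proof of Lemma 1

Since $\mathbb E\nu_i=m|\alpha_i|/\lambda$, we have $\mathbb EA=H/\lambda$, which gives the mean.

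Let $\Sigma$ be the covariance matrix of the $\nu_i$. Its off-diagonal entries are nonpositive, and its rows sum to zero. Also $\Sigma_{ii}\le\min\{1/4,m|\alpha_i|/\lambda\}$. Hence, for real numbers or Hermitian operators $x_i$,

$$
\sum_{i,j}\Sigma_{ij}x_ix_j=\sum_{i<j}|\Sigma_{ij}|(x_i-x_j)^2\preceq2\sum_i\Sigma_{ii}x_i^2 .
$$

Taking $x_i=\mathrm{sgn}(\alpha_i)H_i/m$ gives $\mathbb E(A-H/\lambda)^2\preceq(2/m)I$. Taking $x_i=\mathrm{sgn}(\alpha_i)\langle H_i\rangle/m$ gives

$$
\mathrm{Var}\langle A\rangle\le\min\{2/m,\ \beta/(2m^2)\}.
$$

The first estimate and $\mathbb E\langle A\rangle^2\ge\langle H\rangle^2/\lambda^2$ imply $\mathbb E\,\mathrm{Var}_\rho(A)\le\mathrm{Var}_\rho(H)/\lambda^2+2/m$. Conditioning on the pool gives

$$
\mathrm{Var}(Y)=\kappa^{-1}\,\mathbb E\,\mathrm{Var}_\rho(A)+\mathrm{Var}\langle A\rangle .
$$

Substituting $m=\kappa W$ proves the lemma. ∎

## Appendix C: Proof of Lemma 2

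We need two circuit constructions. The first follows Ref. [15]. The second is a universal circuit of near-linear size, as in Ref. [28]. We include proofs to fix the cost per processor.

**Lemma 4 (joint lookup).** *Suppose that each of $\kappa$ processors holds at most $w$ table records (key, payload) and at most $w$ queries (key, target), each of at most $b$ bits. A reversible circuit adds to every target the payload of a table record with the same key, or zero if there is none. It restores its work qubits and uses $O(wb\log^2(2\kappa w))$ gates per processor.*

*Proof.* Give each query a zero payload. Sort all records by key, with table records first among equal keys. Then perform steps $h=0,1,\dots,\lceil\log_2(2\kappa w)\rceil$. In step $h$, position $x$ writes into a fresh register the current payload of position $x-2^h$ if their keys agree, and its own current payload otherwise.

By induction, after $h$ steps the first $2^h$ positions with a given key hold the payload of the first of them. Add the final payloads to the targets, and reverse the copying and the sorting. These do not depend on the targets, so all work qubits are restored. Each position takes part in $O(\log^2(2\kappa w))$ operations on $b$-bit words, and the positions are spread evenly over the processors. ∎

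**Lemma 5 (programmable circuit).** *Fix an alphabet of $z$ two-qubit gates that contains the identity. An instruction names two distinct qubits and one gate. For $s\ge n$, a circuit of size $sz\log^{O(1)}s$ maps $|x\rangle|\psi\rangle$ to $|x\rangle U_x|\psi\rangle$. Here $x$ is any list of $s$ instructions on $n$ qubits, and $U_x$ is their product.*

*Proof.* Pad $s$ to a power of two and the data to $2s$ qubits. Attach to each data qubit its address, forming a record. We give a recursive procedure for $s'$ instructions and $2s'$ records that include every address named by those instructions.

For $s'=1$, compare the addresses and apply the named gate in the right orientation. For $s'>1$, treat the two halves of the list in order. Use Lemma 4 to mark the records named in the current half. There are at most $s'$ of them. Sort the marked records to the front, recurse on the first $s'$ records, and undo the sorting and marking.

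The recursion changes neither the addresses nor the instructions, so the undoing is exact. The cost satisfies $T(s')\le2T(s'/2)+s'z\log^{O(1)}s$, which proves the claim. ∎

*Proof of Lemma 2.* Put $\tau=t/W$. Pairing consecutive Taylor terms as in Ref. [13], and using $Q_j^2=I$, gives

$$
e^{i\tau A}=\sum_{k\text{ even}}c_k(-1)^{k/2}\,\mathbb E\big[Q_{j_1}\cdots Q_{j_k}e^{i\varphi_kQ_{j_0}}\big].\tag{C1}
$$

The indices are independent and uniform on $\{1,\dots,m\}$, and

$$
\tan\varphi_k=\frac{\tau}{k+1},\qquad c_k=\frac{|\tau|^k}{k!}\sqrt{1+\frac{\tau^2}{(k+1)^2}} .
$$

Truncate the sum at $k\le k_0=O(\log(\kappa W/\xi))$. The $W$-th power $\widetilde U$ of the truncated sum is within $O(W2^{-k_0})$ of $e^{itA}$. The truncated weight $\gamma=\sum_{k\le k_0}c_k$ satisfies $1\le\gamma\le\cosh(\tau)\sqrt{1+\tau^2}\le e^{\tau^2}$. Thus $\gamma^W\le e^{1/4}<2$.

Store each $Q_j$ as $O(r)$ instructions for a Clifford circuit $V_j$ with $Q_j=V_j^\dagger Z_1V_j$. Then $e^{i\varphi Q_j}=V_j^\dagger e^{i\varphi Z_1}V_j$. Define a unitary $B$ on each processor as follows.

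1. For each of the $W$ factors, prepare $\sum_k\sqrt{c_k/\gamma}\,|k\rangle$ and $k_0+1$ uniform index registers.
2. Fetch the indexed pool entries by one joint lookup.
3. Apply the selected product of unitaries from (C1), including its sign. This is a list of $O(rWk_0)$ instructions over an alphabet of size $O(k_0)$, so Lemma 5 applies.
4. Undo steps 2 and 1.

The lookup restores all its work qubits. The joint circuit is therefore exactly the tensor product of the $\kappa$ unitaries $B$, and $\langle0|B|0\rangle=\widetilde U/\gamma^W$.

Rotating one more ancilla by an angle with cosine $\gamma^W/2$ changes this block to $\widetilde U/2$. Oblivious amplitude amplification, whose reflections are local, now implements $e^{itA}$ with three uses of $B$ or $B^\dagger$. The total error is $O(\kappa\sqrt{W2^{-k_0}})\le\xi$.

To add a control, it suffices to control step 3, the extra rotation, the reflections and the overall sign. The other steps cancel when the control is off. Lemmas 4 and 5 give the gate count. ∎

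## Appendix D: Proof of Theorem 1

First suppose that the evolutions of Lemma 2 are exact. Following the idea of unbiased phase estimation [29], the server draws a uniform sign $s$ and a uniform offset $u\in[0,2\pi)$. The cluster estimates the eigenphase of $V=e^{iu}e^{is\bar A}$.

Let $2^b$ be the largest power of two not exceeding $\kappa\sqrt W$. For $0\le j<b$,

$$
V^{2^j}=e^{i2^ju}\bigotimes_{k=1}^\kappa e^{is(2^j/\kappa)A^{(k)}},\qquad 2^j/\kappa\le\sqrt W/2 .
$$

To control this unitary, copy the control qubit to all processors along a binary tree of CNOT gates, apply Lemma 2, and undo the copying.

Put $\zeta'=c\min\{\zeta,1/(\kappa^2W)\}$. Repeat phase estimation $O(\log(1/\zeta'))=O(\ell)$ times on the same copies. The circuit commutes with $\bar A$. We may therefore analyze it as if $\bar A$ had been measured first, with outcome $Y\in[-1,1]$. Given $Y$, $s$ and $u$, the repetitions are independent estimates of $\phi=sY+u$.

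Let $\eta=2\pi/2^b$. Except with probability $\zeta'$, more than half of the estimates lie within $\eta$ of $\phi$ on the circle. The server picks an estimate $\hat\phi$ that lies within $2\eta$ of more than half of them, or the first estimate if there is none. Except with probability $\zeta'$, its error is at most

$$
3\eta\le\frac{12\pi}{\kappa\sqrt W}<2 .
$$

Let $Z\in[-\pi,\pi)$ equal $s(\hat\phi-u)$ modulo $2\pi$, and output $X=\lambda Z$.

The phase $\phi$ is uniform and independent of $(s,Y)$. Hence the error $e=s(\hat\phi-\phi)$, reduced to $[-\pi,\pi)$, is symmetric and independent of $Y$. Moreover $Z=Y+e$ whenever $|e|<2$. It follows that

$$
|\mathbb EZ-\mathbb EY|=O(\zeta'),\qquad\mathrm{Var}(Z)\le\mathrm{Var}(Y)+9\eta^2+O(\zeta').
$$

There are $O(\ell^2)$ controlled evolutions. Implement each with error $\zeta'$ divided by their number. The output distribution changes by $O(\zeta')$ in total variation, and $|Z|\le\pi$, so both estimates persist. Lemma 1 now gives the bias and Eq. (3), and Lemma 2 gives the operation count. ∎

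## Appendix E: Reduction of the lower bounds to one cluster

### 1. The first term

The extreme eigenvalues of the traceless $H$ differ by some $\Delta\ge\|H\|\ge\lambda/\sqrt M$. Mix two corresponding eigenvectors with probabilities $1/2+t$ and $1/2-t$, in either order, where $t=3\epsilon/(2\Delta)$. Condition (4) gives $t\le1/8$.

The two mixtures differ in energy by $3\epsilon$. Their copies can be generated from coin flips of bias $\pm t$, and distinguishing these takes $\Omega(t^{-2})$ flips. Thus $NK\ge c\|H\|^2/\epsilon^2$.

### 2. The hard pair

Write $g_i=\mathrm{sgn}(\alpha_i)$, $\Gamma=\sum_ig_iH_i$ and $\delta=3\epsilon/\lambda$. By matrix concentration, $\|\Gamma\|\le2\sqrt{nM}$ except with probability $O(2^{-n})$. On this event, (4) gives $\delta\|\Gamma\|\le1/2$. Therefore

$$
\rho_0=I/2^n,\qquad\rho_1=(I+\delta\Gamma)/2^n
$$

are states, with energies $0$ and $3\epsilon$. The transcripts of a successful protocol on these two states have total variation distance at least $1/3$.

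We may assume $N\le\lambda^2/\epsilon^2$. Replace every gate by a nearest point of a fixed net of $U(4)$ with mesh $\epsilon^2/(100KG\lambda^2)$. By a hybrid argument, each transcript distribution changes by at most $1/100$.

A cluster performs at most $\kappa G$ operations per round, on at most $3\kappa G$ qubits. Pad with identity gates to exactly $\kappa G$ operations. A *history* is a sequence of such operations together with their outcomes. The number of histories, and the number of static circuits, is at most $e^h$, where

$$
h=C\kappa GL .
$$

Each history $w$ determines a measurement effect $E_w$ on the $\kappa$ copies, independently of $H$. Under $\rho_0^{\otimes\kappa}$, a deterministic strategy produces each of its histories with probability $\mathrm{tr}E_w$. Let $\phi_w=E_w/\mathrm{Tr}E_w$, and let $\mathbb E_0$ denote expectation under this distribution. For Hermitian $X$,

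$$
\mathbb E_0[\mathrm{Tr}(\phi_wX)^2]\le\mathbb E_0[\mathrm{Tr}(\phi_wX^2)]=\mathrm{tr}X^2.\tag{E1}
$$

Define $S_i=\sum_{k=1}^\kappa H_i^{(k)}$ and $S_g=\sum_ig_iS_i$. The *information* of a one-round strategy for one cluster is

$$
J=\mathbb E_0[\mathrm{Tr}(\phi_wS_g)^2].
$$

**Lemma 6.** *Assume (4) and $\|\Gamma\|\le2\sqrt{nM}$. Suppose that every allowed deterministic strategy over the net has $J\le\kappa^2D$, where $D\ge G$. If $N\le c\lambda^2/(K\kappa D\epsilon^2)$, then the transcripts on $\rho_0$ and $\rho_1$ have total variation distance at most $1/10$.*

*Proof.* Let $P_0$ and $P_1$ be the transcript distributions of the discretized protocol. There are $NK/\kappa$ executions, one for each cluster and round. They share no quantum state, so

$$
\frac{dP_1}{dP_0}=\prod_x\Lambda_x,\qquad\Lambda_x=\mathrm{Tr}\big[\phi_{w_x}(I+\delta\Gamma)^{\otimes\kappa}\big],
$$

where $w_x$ is the history of execution $x$.

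Let $P^x$ be the distribution when execution $x$ receives $\rho_0$ and all others receive $\rho_1$. Then $dP_1/dP^x=\Lambda_x$. Jensen's inequality gives

$$
\mathrm{KL}(P_1\|P_0)=\sum_x\mathbb E_{P_1}\ln\Lambda_x\le\sum_x\ln\mathbb E_{P^x}\Lambda_x^2 .
$$

Under $P^x$, the rest of the network acts as a randomized classical controller of execution $x$. It is thus a mixture of allowed deterministic strategies. It suffices to show that $\ln\mathbb E_0\Lambda^2\le C\delta^2\kappa^2D$ for each of them.

If $\kappa G>M$, then (E1) and $\mathrm{tr}\,\Gamma^2=M$ give

$$
\ln\mathbb E_0\Lambda^2\le\kappa\ln(1+\delta^2M)\le\delta^2\kappa^2G .
$$

Otherwise, write $(I+\delta\Gamma)^{\otimes\kappa}=I+\delta S_g+R$. For $\kappa=1$ we have $R=0$. For $\kappa>1$, (4) gives $\delta^2\le G/M^2$, and hence $\kappa\delta^2M\le1$. Orthogonality of the tensor terms yields

$$
\mathrm{tr}R^2=(1+\delta^2M)^\kappa-1-\kappa\delta^2M\le(\kappa\delta^2M)^2\le\delta^2\kappa^2G .
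$$

Since $\mathbb E_0\Lambda=1$, (E1) gives $\mathbb E_0\Lambda^2\le1+2\delta^2J+2\,\mathrm{tr}R^2\le1+4\delta^2\kappa^2D$.

In all cases, $\mathrm{KL}(P_1\|P_0)\le CNK\kappa D\epsilon^2/\lambda^2$. For small $c$, Pinsker's inequality and the discretization error complete the proof. ∎

## Appendix F: Proof of Theorem 2

Fix a static circuit over the net. Define vectors $v_w\in\mathbb R^M$ by $(v_w)_i=\mathrm{Tr}(\phi_wS_i)$, and put $F=\mathbb E_0[v_wv_w^{\mathsf T}]$. This Fisher information matrix does not depend on $g$, and $J=g^{\mathsf T}Fg$. It satisfies two bounds, the second in the spirit of Ref. [30]:

$$
\|F\|\le\kappa,\qquad\mathrm{Tr}F\le\kappa^2\beta .
$$

For the first bound, apply (E1) to $X=\sum_iy_iS_i$, for which $\mathrm{tr}X^2=\kappa\|y\|^2$. For the second, let $\bar\phi_w$ be the average of the one-copy marginals of $\phi_w$. Then $(v_w)_i=\kappa\,\mathrm{Tr}(\bar\phi_wH_i)$, so $\|v_w\|^2\le\kappa^2\beta$.

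Let $t=1/(4\kappa)$, and let $z$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$,

$$
\mathbb E_ge^{tg^{\mathsf T}Fg}=\mathbb E_z\mathbb E_ge^{\sqrt{2t}\,g^{\mathsf T}F^{1/2}z}\le\mathbb E_ze^{tz^{\mathsf T}Fz}=\det(I-2tF)^{-1/2}\le e^{2t\,\mathrm{Tr}F}.
$$

The last step uses $2t\|F\|\le1/2$. Markov's inequality gives

$$
\Pr_g\big[J>2\kappa^2\beta+4\kappa(h+n)\big]\le e^{-h-n}.
$$

Take a union bound over the $e^h$ circuits. Except with probability $e^{-n}$, all of them have $J\le C\kappa^2(\beta+GL)$, including those chosen with knowledge of $g$. Lemma 6 and Appendix E.1 prove the theorem. ∎

## Appendix G: Proof of Theorem 3

With feed-forward there are too many strategies for the preceding union bound. We show instead that each single history is correlated with only $O(h)$ terms. We then show that choosing these terms adaptively gains only a logarithm.

The strings are distinct except with probability $M^23^{-r}\le1/M$.

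### 1. A history sees few terms

Let $P$ be a uniformly random string of weight $r$, let $S=\sum_kP^{(k)}$, and let $Y$ be a fixed operator on the $\kappa$ copies. Then

$$
\mathbb E|\mathrm{Tr}(YS)|^2\le\kappa^2\|Y\|_1^2(2/3)^r.\tag{G1}
$$

To see this, fix a copy and a support, and let $Y'$ be the partial trace of $Y$ onto these $r$ qubits. Parseval's identity bounds the sum of $|\mathrm{Tr}(Y'P)|^2$ over the $3^r$ strings by $2^r\|Y'\|_2^2\le2^r\|Y\|_1^2$. Cauchy–Schwarz over the copies gives (G1).

Put $S_0=\kappa I$. Say that a state $\phi$ *sees* an index $i\in\{1,\dots,M\}$ if

$$
|\mathrm{Tr}(\phi S_iS_{i'})|>\kappa^2M^{-2}
$$

for some *witness* $i'\in\{0,\dots,M\}\setminus\{i\}$. For a history $w$, let $\Phi(w)$ contain, for each of its operations, the states that follow each possible outcome of that operation. Thus $|\Phi(w)|\le2\kappa G$.

We claim that, except with probability $e^{-n}$, every family $\Phi(w)$ sees at most $O(h)$ indices in total. This is trivial if $\kappa G>M$, so suppose that $\kappa G\le M$.

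Fix $w$, and reveal the strings in increasing order. Apply (G1) with $Y=S_{i'}\phi$, for which $\|Y\|_1\le\kappa$. By Markov's inequality and a union bound, the conditional probability that $i$ is seen with a witness $i'<i$ is at most

$$
2M\cdot M\cdot M^4(2/3)^r\le M^{-2}.
$$

Here we used $(3/2)^r\ge M^{9.7}$. The probability that at least $k$ indices are seen in this way is at most $\binom Mk M^{-2k}\le e^{-k}$.

Revealing the strings in decreasing order gives the same bound for witnesses $i'>i$. Take $k=\lceil h\rceil+n+1$. A union bound over both orders and all histories proves the claim.

### 2. The information of a strategy

Fix any deterministic strategy with feed-forward, and put $T=\kappa G$. Let $\phi_j$ be the state $\phi_w$ of its history after $j$ operations on input $\rho_0^{\otimes\kappa}$. The effects of the possible next outcomes sum to the current effect, so $(\phi_j)$ is a martingale. The initial state $\phi_0$ is maximally mixed and sees no index.

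For $0\le j<T$, let $I_j$ contain $I_{j-1}$ and every index seen by a possible value of $\phi_{j+1}$, with $I_{-1}=\emptyset$. These sets have three properties:

- $I_j$ is determined after $j$ operations;
- no index in $I_j\setminus I_{j-1}$ is seen by $\phi_j$;
- $|I_{T-1}|=O(h)$, by the claim.

Put $B_j=\sum_{i\in I_j}g_iS_i$. The martingale property gives

$$
\mathbb E_0\mathrm{Tr}(\phi_TB_{T-1}^2)=\sum_{j=0}^{T-1}\mathbb E_0\mathrm{Tr}\big[\phi_j(B_j^2-B_{j-1}^2)\big].\tag{G2}
$$

Expand the squares on the right. Each cross term $g_ig_{i'}S_iS_{i'}$ with $i\ne i'$ occurs at most once along a history. When it occurs, one of its indices is not seen by $\phi_j$. All cross terms together therefore contribute at most $M^2\cdot\kappa^2M^{-2}=\kappa^2$.

For the diagonal terms, put $u^2=2\kappa\ln(2M)$ and $D_i=S_i^2\,\mathbf 1[|S_i|>u]$, so that $S_i^2\preceq u^2I+D_i$. In the maximally mixed state, $S_i$ is distributed as a sum of $\kappa$ independent uniform signs. Hoeffding's inequality gives $\mathrm{tr}D_i\le\kappa^2/M$.

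The step at which $i$ enters $I_j$ is a stopping time, and $\mathrm{Tr}(\phi_jD_i)$ is a nonnegative martingale. By optional stopping, $D_i$ contributes at most $\mathrm{tr}D_i$ to (G2). Altogether,

$$
\mathbb E_0\mathrm{Tr}(\phi_TB_{T-1}^2)\le O(u^2h)+2\kappa^2 .
$$

An index outside $I_{T-1}$ is not seen by $\phi_T$. Taking $i'=0$, it satisfies $|\mathrm{Tr}(\phi_TS_i)|\le\kappa M^{-2}$. Hence

$$
J\le2\,\mathbb E_0\mathrm{Tr}(\phi_TB_{T-1}^2)+2\kappa^2\le C\kappa^2GL^2 .
$$

This holds for every strategy and every sign vector. Lemma 6 and Appendix E.1 prove the theorem. ∎

## Appendix H: Proofs of Lemma 3 and the corollaries

*Proof of Lemma 3.* We compress states by multiplicative weights, as in Ref. [31]. Fix a power of two $t\in[M^{-1/2},1]$, and put $k=\lfloor6n/t^2\rfloor$.

Given $\rho$, start from $\sigma=I/2^n$. While some signed term $Q=\pm H_i$ has $\mathrm{Tr}[(\rho-\sigma)Q]>t/2$, add $tQ/2$ to $\ln\sigma$ and renormalize. By the Golden–Thompson inequality and Hoeffding's lemma, each step lowers the relative entropy of $\rho$ with respect to $\sigma$ by at least $t^2/4-t^2/8$. This entropy starts at no more than $n\ln2$, so there are at most $k$ steps. At the end, $|\mathrm{Tr}(\rho H_i)|\ge t$ implies $|\mathrm{Tr}(\sigma H_i)|\ge t/2$.

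There are at most $(2M+1)^k\le M^{2k}$ sequences of at most $k$ signed indices. For a fixed sequence, $\sigma$ is independent of the strings outside it. By (G1) with $\kappa=1$, each such string has $|\mathrm{Tr}(\sigma H_i)|\ge t/2$ with probability at most $4M(2/3)^r\le M^{-3}$. At least $2k$ of them do so with probability at most $M^{-4k}$.

Thus, except with probability $M^{-2k}$, every $\rho$ has at most $3k$ terms with $|\mathrm{Tr}(\rho H_i)|\ge t$. Take a union bound over the $O(\log M)$ values of $t$. Terms below the smallest threshold contribute at most $4$ to $\beta$, so

$$
\beta\le4+\sum_t(2t)^2\cdot\frac{18n}{t^2}=O(n\log M).\qquad∎
$$

*Proof of Corollary 1.* Here $\lambda=aM$ and $G\le M/n$, so (4) holds. Theorem 3 gives the lower bound in setting 1. Theorem 2, with $\beta=O(n^2)=O(G)$, gives it in setting 2.

For the upper bound, $r=O(L)$ in both settings. Apply Theorem 1 with $\zeta=\epsilon/(2\lambda)$ and $W=G/L^{O(1)}\ge\max\{n,400\}$. By Lemma 3 or Appendix A, $\beta/W\le L^{O(1)}$. Matrix concentration gives

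$$
\mathrm{Var}_\rho(H)\le\|H\|^2\le4a^2nM\le4\lambda^2/(KG).
$$

Hence $\mathrm{Var}(X)\le L^{O(1)}\lambda^2/(\kappa^2G)$. Average the $NK/\kappa$ independent outputs and apply Chebyshev's inequality. Rounding $N$ up costs only a constant factor, because $\lambda^2/(K\kappa G\epsilon^2)\ge1$. ∎

*Proof of Corollary 2.* We use Lemma 6 with $2G$ in place of $G$.

For part 1, form the hard pair at accuracy $\epsilon/p$. A processor turns a copy of $\rho_b$ into a copy of $(1-p)\sigma+p\rho_b$ by replacing it with $\sigma$ with probability $1-p$. This costs at most $G$ further gates. The two resulting energies differ by $3\epsilon$, so a successful protocol would distinguish $\rho_0$ from $\rho_1$. Lemma 6 gives the bound.

For part 2, consider the ansatz $\rho(\theta)=\cos^2(\theta/2)\rho'+\sin^2(\theta/2)\rho''$, in which one rotated qubit selects between two fixed preparations. Let $(\rho',\rho'')$ be either $(\rho_0,\rho_1)$ or $(\rho_1,\rho_0)$. The energies are then $3\epsilon\sin^2(\theta/2)$ and $3\epsilon\cos^2(\theta/2)$. No angle is $\epsilon$-optimal for both, so a successful optimizer has transcripts at distance at least $1/3$.

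Either ansatz can be simulated from copies of $\rho_1$, by replacing a copy with a random basis state with the appropriate probability. The same simulation on copies of $\rho_0$ produces the constant ansatz $\rho_0$. Below the claimed number of rounds, Lemma 6 places both transcripts within $1/10$ of the transcript for this constant ansatz. They are then within $1/5$ of each other, which is a contradiction. ∎
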